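\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Finite-Sample Solution of the Hotelling--Williams Problem\\
with Applications to Comparing Predictors in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which of two dependent predictors is more strongly correlated with a common
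response? The standard tests for this question, which goes back to Hotelling
(1940), are approximate even for normal data. We prove that the signed
likelihood ratio statistic is bounded in its tails by Student's $t$ with $n-3$
degrees of freedom, for every $n\ge4$ and all values of the nuisance parameters.
The bound is sharp, and the null rejection probability is uniformly within
$O(1/n)$ of the nominal level. Williams' test can exceed its level, but it has
exactly the nominal size once $n-1$ is replaced by $n-3$ in its formula. For
Gaussian classification with two classes, or with scored classes, these results
give a finite-sample test for comparing categorical Gini correlations. We then
compare the Bayes risks of two dependent predictor groups of dimensions $p$ and
$q$. The test is valid whenever $p,q\le n-2$. If $p+q=o(n)$, it attains the
optimal local power of an oracle that knows both discriminant directions, and no
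test can do so uniformly when $p$ is proportional to $n$.
\end{abstract}

\section{Introduction}

Two biomarkers, two sensors or two panels of genes are often measured on the
same subjects, and the investigator must decide which says more about a class
label. The two measurements are dependent, their units differ, and the sample
may be small. A test for this decision should keep its stated error rate under
all three circumstances.

Let $X\in\R^p$ and $Y\in\R^q$ be the predictors, and let the response $Z$ take
values $L_1,\dots,L_K$ with probabilities $p_k>0$. The categorical Gini
correlation (CGC) of Dang \emph{et al}.~\cite{Dang} is
\begin{equation}\label{cgc}
\rho_g(X,Z)=1-\frac{\sum_{k=1}^Kp_k\,\E\|X^{(k)}-X^{(k)\prime}\|}{\E\|X-X'\|},
\end{equation}
where $X^{(k)}$ has the law of $X$ given $Z=L_k$ and primes denote independent
copies. Hewage and Sang \cite{HS} proposed jackknife and bootstrap tests of
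$\rho_g(X,Z)=\rho_g(Y,Z)$. Their tests are model-free and are justified
asymptotically for fixed $p$ and $q$. They point out that the scaling of the
predictors can affect the comparison, and they present the problem as the
categorical counterpart of comparing two dependent Pearson correlations.

That older problem also lacks a finite-sample theory. Hotelling's test
\cite{Hotelling} is exact for a hypothesis that depends on the observed
predictors, and it is not valid for equality of the population correlations
\cite{MRR}. When the ratio of the predictor variances is known, the problem
reduces to testing a single correlation \cite{Wolfe}. For an unknown ratio, the
tests in common use are the approximations of Williams \cite{Williams}, Steiger
\cite{Steiger} and Meng, Rosenthal and Rubin \cite{MRR}. Their small-sample
behaviour has been assessed by simulation, from \cite{ND} to \cite{GP}. The
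standard methods for non-nested groups of predictors are asymptotic as well
\cite{OF}.

There are general ways to obtain a valid test. One can maximize a simulated
$p$-value over the nuisance parameters \cite{BB}, or cut the sample into blocks
and randomize signs \cite{CRS}. The recent swap test of Mrkvi\v{c}ka and
Radimsk\'y \cite{MR} rests on exchangeability of the predictors, and uses
estimated marginal transformations when their scales differ. None of these
gives a reference distribution for the classical statistics. For the
Behrens--Fisher problem such a result has long been available in the form of a
Student bound \cite{MB}. We know of no counterpart for dependent correlations.

This paper supplies one under normality. Its contributions are:
\begin{itemize}
\item A sharp bound by $t_{n-3}$, at every sample size and level, for the
likelihood ratio statistic and for a corrected Williams statistic. It applies
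to Pearson correlations and to CGCs (Theorems~\ref{main} and \ref{near}).
\item A sharp $F$ bound for testing that two predictors have the same relation
to $K$ classes with unrestricted means (Theorem~\ref{Kclass}).
\item A finite-sample test for two dependent groups of unequal dimensions. It
is invariant under nonsingular linear changes of each group and is efficient
throughout the range $p+q=o(n)$, which cannot be enlarged
(Theorems~\ref{groups} and \ref{eff}).
\end{itemize}
The main proof starts from the sum and difference transformation of Pitman
\cite{Pitman} and Morgan \cite{Morgan} and ends with the Gaussian isoperimetric
inequality \cite{Borell,ST}. The new step is Lemma~\ref{key}. It shows that,
conditionally, the acceptance region contains a Euclidean neighbourhood of a
curve that bisects the Gaussian measure. The curve is the set of ties in an
artificial sample with an inflated residual sum of squares.

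Throughout, $\|\cdot\|$ is the Euclidean norm, $G$ is a standard normal
variable, $\Phi$ is its distribution function and $z_\alpha$ its upper $\alpha$
quantile. We write $t_\nu$ for a Student variable and $t_\nu(\alpha)$ for its
upper $\alpha$ quantile. Levels satisfy $0<\alpha<1/2$.

Section~\ref{sec:two} treats single predictors and Section~\ref{sec:groups}
treats groups. Section~\ref{sec:concl} concludes, and the proofs are in the
Appendix.

\section{Comparing two dependent correlations}\label{sec:two}

We observe $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, and fix a nonconstant real score
function $s$. We impose the following conditions.
\begin{description}
\item[C1.] Given $Z_1,\dots,Z_n$, the vectors $(X_i,Y_i)$ are independent and
normal with means $\mu+\beta s(Z_i)$ and a common positive definite covariance
$\Sigma$. The parameters $\mu$, $\beta=(\beta_X,\beta_Y)$ and $\Sigma$ are
unknown.
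\item[C2.] $n\ge4$, and the scores $s(Z_i)$ are not all equal.
\end{description}
For $K=2$, condition C1 is the usual model of linear discriminant analysis, and
the choice of $s$ is immaterial. For $K>2$ it describes classes with known
scores. The normal designs in Examples 3.1(a) and 3.2(a) of \cite{HS} have this
form with $s(L_k)=k$. A numerical $Z$ with $s(z)=z$ is also allowed in the
statements that do not mention the CGC, and this covers the multivariate normal
model of the Hotelling--Williams problem. All probabilities concerning tests
are conditional on the $Z_i$, so the bounds also hold unconditionally.

Let $\Delta_X=(\beta_X^T\Sigma_X^{-1}\beta_X)^{1/2}$, where $\Sigma_X$ is the
$X$ block of $\Sigma$, and define $\Delta_Y$ likewise. For single predictors put
$d_X=\beta_X/\sigma_X$ and $d_Y=\beta_Y/\sigma_Y$, where $\sigma_X^2=\Sigma_X$
and $\sigma_Y^2=\Sigma_Y$. The Pearson correlations of $X$ and $Y$ with $s(Z)$
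are ordered as $d_X$ and $d_Y$ are. The next statement gives the ordering of
the CGCs.

\begin{proposition}\label{link}
Under C1 with categorical $Z$, the function
\[
g(\Delta)=1-\frac{\E|\sqrt2\,G|}{\E|\sqrt2\,G+\Delta\{s(Z)-s(Z')\}|}
\]
is strictly increasing on $[0,\infty)$. If $p=1$, then $\rho_g(X,Z)=g(|d_X|)$.
For any $p$,
\[
\rho_g^*(X,Z):=\max_{A\ne0}\rho_g(AX,Z)=g(\Delta_X),
\]
where $A$ ranges over matrices with $p$ columns.
\end{proposition}

By sufficiency, observing $X$ is equivalent to observing $\Delta_Xs(Z)+G$.
Hence the group with the larger $\rho_g^*$ has Bayes risk no larger than the
other, for every prior and loss. For two equally likely classes scored $0$ and
$1$, the Bayes error is $\Phi(-\Delta_X/2)$.

\begin{remark}\label{BS}
Some restriction on the distribution is unavoidable, by the argument of Bahadur
and Savage \cite{BSav}. Take any law with $\rho_g(X,Z)>\rho_g(Y,Z)>0$, and
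independently add $M$ to one coordinate of $X$ with probability $\epsilon$.
Every expectation in (\ref{cgc}) becomes $2\epsilon(1-\epsilon)M+O(1)$ as
$M\to\infty$. So $\rho_g(X,Z)\to0$, and by continuity the two CGCs agree for
some $M$. The law of the sample moves by at most $n\epsilon$ in total variation.
A test with level $\alpha$ over all distributions therefore has power at most
$\alpha$ at the original law.
\end{remark}

\subsection{A Student bound for the likelihood ratio}

Let $p=q=1$. Write $r_1,r_2$ for the sample correlations of $X,Y$ with $s(Z)$,
and $r_{12}$ for that of $X$ with $Y$. Let TSS denote a sum of squares about the
mean, and RSS a residual sum of squares after regression on $1$ and $s(Z)$. With
$S$ the $2\times2$ matrix of residual sums of squares and products, define
\begin{equation}\label{Lam}
\Lambda(\tau)=\frac{\mathrm{TSS}(X-\tau Y)\,\mathrm{RSS}(X+\tau Y)}{4\tau^2\det S},
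\qquad \Lambda=\min_{\tau>0}\Lambda(\tau),\qquad
\Lambda_g=\min_{\tau\ne0}\Lambda(\tau).
\end{equation}
The minimizers are roots of a quartic. Up to a power, $\Lambda$ and $\Lambda_g$
are the likelihood ratios for $d_X=d_Y$ and for $|d_X|=|d_Y|$. Their signed
versions on the Student scale are
\[
T=\sgn(r_1-r_2)\sqrt{(n-3)(\Lambda-1)},\qquad
T_g=\sgn(|r_1|-|r_2|)\sqrt{(n-3)(\Lambda_g-1)}.
\]
Let $\bar r=(r_1+r_2)/2$ and $|R|=1-r_1^2-r_2^2-r_{12}^2+2r_1r_2r_{12}$.
Williams' statistic, in the form given in \cite{Steiger}, is
\[
T_W=(r_1-r_2)\sqrt{\frac{(n-1)(1+r_{12})}{2\frac{n-1}{n-3}|R|+\bar r^2(1-r_{12})^3}}.
\]
Replacing $n-1$ by $n-3$ in both places gives the corrected statistic
\begin{equation}\label{Tc}
T_c=(r_1-r_2)\sqrt{\frac{(n-3)(1+r_{12})}{2|R|+\bar r^2(1-r_{12})^3}}.
\end{equation}

\begin{theorem}\label{main}
Assume C1--C2 and $p=q=1$, and let $t>0$.
\begin{enumerate}[(a)]
\item If $d_X\le d_Y$, then
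\[
\PP(T_c>t)\le\PP(T>t)\le\PP(t_{n-3}>t).
\]
\item If $\rho_g(X,Z)=\rho_g(Y,Z)$, then $\PP(T_g>t)\le\PP(t_{n-3}>t)$. If
$\rho_g(X,Z)<\rho_g(Y,Z)$, then $\PP(T_g>t)\le2\,\PP(t_{n-3}>t)$.
\item For each of $T_c$, $T$ and $T_g$, the supremum over $d_X=d_Y$ of the
probability of exceeding $t$ equals $\PP(t_{n-3}>t)$.
\end{enumerate}
\end{theorem}

Interchanging $X$ and $Y$ gives the lower tails, and hence the following
consequence.

\begin{corollary}
The one-sided and two-sided $t_{n-3}$ tests based on $T$ or $T_c$ have size
exactly $\alpha$ for equality of the Pearson correlations. Those based on $T_g$
have size exactly $\alpha$ for equality of the CGCs. If the predictor favoured
by $T_g$ is declared better when $|T_g|>t_{n-3}(\alpha/2)$, then a false
declaration has probability at most $\alpha$ at every parameter value.
\end{corollary}

Size is a supremum over the null hypothesis. The next theorem shows that the
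tests based on $T$ and $T_c$ are nearly exact at every point with $d_X=d_Y$,
including nearly collinear predictors and arbitrarily weak or strong effects.

\begin{theorem}\label{near}
There is a constant $C_\alpha$, depending only on $\alpha$, such that under
C1--C2 with $p=q=1$ and $d_X=d_Y$,
\[
\alpha-\frac{C_\alpha}{n}\le\PP\{T_c>t_{n-3}(\alpha)\}
\le\PP\{T>t_{n-3}(\alpha)\}\le\alpha .
\]
\end{theorem}

Williams' original statistic does need a correction.

\begin{proposition}\label{will}
For every $n\ge4$ there is a sequence of parameters with $d_X=d_Y$ along which
$T_W$ converges in distribution to $\sqrt{(n-1)/(n-2)}\;t_{n-2}$.
\end{proposition}

Since $t_{n-3}(\alpha)\sqrt{(n-2)/(n-1)}=t_{n-2}(\alpha)-z_\alpha/(2n)+O(n^{-2})$,
Williams' test exceeds every fixed level for all large $n$. It does so in small
samples too. For the two-sided $5\%$ test at $n=10$, we have
$t_7(0.025)\sqrt{8/9}\approx2.229$, whereas $t_8(0.025)\approx2.306$. The excess
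is necessarily small, because $|T_W|\le\sqrt{(n-1)/(n-3)}\,|T_c|$.

\subsection{Classes with unrestricted means}

Now let $p=q=1$ and allow arbitrary class means $(\mu_{X,k},\mu_{Y,k})$ in C1.
Consider the hypothesis that the predictors have the same relation to $Z$ up to
their origins and units:
\begin{equation}\label{HK}
\mathcal H_0:\quad
\frac{\mu_{X,k}-\mu_{X,1}}{\sigma_X}=\frac{\mu_{Y,k}-\mu_{Y,1}}{\sigma_Y},
\qquad k=2,\dots,K.
\end{equation}
Define $\Lambda$ by (\ref{Lam}), with RSS and $S$ computed within classes.

\begin{theorem}\label{Kclass}
Suppose that every class is observed and $n\ge K+2$. For every $t>0$,
\[
\sup_{\mathcal H_0}\ \PP\left\{\frac{n-K-1}{K-1}(\Lambda-1)>t\right\}
=\PP(F_{K-1,\,n-K-1}>t).
\]
\end{theorem}

\section{Comparing two predictor groups}\label{sec:groups}

We return to C1 with general $p$ and $q$, and test
\begin{equation}\label{HG}
\mathcal H_0:\Delta_X\le\Delta_Y\qquad\text{vs.}\qquad
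\mathcal H_1:\Delta_X>\Delta_Y.
\end{equation}
This compares the invariant CGCs $\rho_g^*$, or the multiple correlations when
$Z$ is numerical. Put $\nu=n-2$ and $\kappa^2=\sum_i\{s(Z_i)-\bar s\}^2$, where
$\bar s$ is the mean score. We need one more condition, which allows $p+q>n$.
\begin{description}
\item[C3.] $\max(p,q)\le\nu$.
\end{description}
An oracle that knew $a_X=\Sigma_X^{-1}\beta_X$ and $a_Y=\Sigma_Y^{-1}\beta_Y$
could apply Theorem~\ref{main}(a) to the discriminant scores $a_X^TX$ and
$a_Y^TY$. We bound the oracle's statistic using Fisher's exact test of a
hypothetical discriminant function \cite{Fisher}, and pay for the bound in the
manner of Berger and Boos \cite{BB}. Using both tails of Fisher's test removes
the upward bias of each fitted discriminant.

\subsection{Test procedure}

Fix $\delta\in(0,\alpha)$. Let $I_p$ be the closed interval between the
$\delta/8$ and $1-\delta/8$ quantiles of $\chi^2_{p-1}/\chi^2_{\nu-p+1}$, a
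ratio of independent variables, with $I_1=\{0\}$. Define $I_q$ likewise.

\begin{enumerate}[Step 1:]
\item Let $b_X=\kappa\hat\beta_X$, where $\hat\beta_X$ is the least squares
slope, and let $S_X$ be the matrix of residual sums of squares and products of
$X$. Compute $\hat f_X=(b_X^TS_X^{-1}b_X)^{1/2}$, and similarly $\hat f_Y$.
Compute the angle $\hat\psi$ between the residual vectors of the fitted scores
$b_X^TS_X^{-1}X$ and $b_Y^TS_Y^{-1}Y$.

\item Let $\mathcal C$ be the set of $(f_1,f_2,\psi)\in\R^2\times(0,\pi)$ with
\begin{gather*}
\frac{\hat f_X^2-f_1^2}{1+f_1^2}\in I_p,\qquad
\frac{\hat f_Y^2-f_2^2}{1+f_2^2}\in I_q,\qquad
\min(f_1,f_2)\ge-\frac{t_\nu(\delta/4)}{\sqrt\nu},\\
|\psi-\hat\psi|\le\arccos(f_1/\hat f_X)+\arccos(f_2/\hat f_Y).
\end{gather*}

\item Let $T_c(f_1,f_2,\psi)$ be the value of (\ref{Tc}) at
\[
r_j=\frac{f_j}{\sqrt{1+f_j^2}},\qquad
r_{12}=\frac{f_1f_2+\cos\psi}{\sqrt{(1+f_1^2)(1+f_2^2)}}.
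\]
Reject $\mathcal H_0$ if $\mathcal C$ is nonempty and
$\inf_{\mathcal C}T_c>t_{n-3}(\alpha-\delta)$.
\end{enumerate}
The procedure uses no resampling or sample splitting, and the minimization is
three-dimensional whatever $p$ and $q$ are.

\begin{theorem}\label{groups}
Under C1--C3, this test has level $\alpha$ for (\ref{HG}).
\end{theorem}

\subsection{Optimal power}

Consider a sequence of designs and parameters with $n\to\infty$, in which $p$
and $q$ may grow.
\begin{description}
\item[C4.] $\kappa\Delta_X/\sqrt\nu\to d_0\in(0,\infty)$ and
$\kappa(\Delta_X-\Delta_Y)\to h\in(0,\infty)$. The correlation of $a_X^TX$ and
$a_Y^TY$ given $Z$ tends to $\varrho\in(-1,1)$.
\end{description}
Put
\[
\omega^2=2(1-\varrho)+d_0^2(1-\varrho^2),\qquad \pi^*=\Phi(h/\omega-z_\alpha).
\]

\begin{theorem}\label{eff}
Assume C1--C4.
\begin{enumerate}[(a)]
\item If $p+q=o(n)$ and $\delta=\alpha\sqrt{(p+q)/(4\nu)}$, the power of the
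test tends to $\pi^*$. This is also the limiting power of the oracle test.
\item The power of any sequence of level $\alpha$ tests of (\ref{HG}) has limit
superior at most $\pi^*$.
\item Suppose that $p/n\to c>0$, $\Sigma=I$ and $\beta_X=\Delta_Xa$. For any
sequence of level $\alpha$ tests of (\ref{HG}), the infimum of the power over
unit vectors $a$ has limit superior strictly less than $\pi^*$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{cov}
The proofs of Theorems~\ref{main} and \ref{groups} use only the canonical form
given in the Appendix. They apply to one coefficient in any normal linear model
with $\nu\ge2$ residual degrees of freedom, with partial correlations in place
of correlations and $\nu-1$ in place of $n-3$. One example is the comparison of
two Sharpe ratios \cite{JK}, where $\nu=n-1$.

Another is the comparison of added value. Let $(V,X,Y)$ satisfy C1, where $V$
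is a baseline group of dimension $l$. Conditioning on $V$ gives $\nu=n-2-l$, and
$\Delta_{(V,X)}^2=\Delta_V^2+\Delta_{X|V}^2$. The tests then decide whether $X$
or $Y$ adds more to the baseline. This also covers groups that share variables.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

Under normality, the $t_{n-3}$ distribution traditionally used to compare two
dependent correlations is the exact worst case for the likelihood ratio
statistic and for the corrected Williams statistic. This gives finite-sample
comparisons of Pearson correlations, CGCs and Bayes risks. For groups of total
dimension $o(n)$, the finite-sample guarantee costs no asymptotic power.

Unlike the methods of \cite{HS}, these results assume normal errors with a
common covariance, and Remark~\ref{BS} shows that they have no fully model-free
version. For $K>2$ classes with unrestricted means, we have treated the
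hypothesis (\ref{HK}) but not the larger hypothesis that only the CGCs agree.
That case remains open. So do Student bounds for nonzero differences of
correlations, and for two correlations with no variable in common.

\section{Appendix}

\noindent\textbf{Canonical form.}
Apply an orthogonal transformation to the observations and discard the
coordinate of the grand mean. This leaves $N=m+\nu$ independent normal rows with
covariance $\Sigma$, of which only the first $m$ can have nonzero mean. Under C1
we have $m=1$ and $\nu=n-2$, and the first row is $(b_X,b_Y)$, with mean
$\kappa\beta$. In Theorem~\ref{Kclass}, $m=K-1$ and $\nu=n-K$.

Let $L\subset\R^N$ be the span of the first $m$ coordinate vectors, and write
$w_L$ and $w_\perp$ for the components of $w$ in $L$ and $L^\perp$. When $m=1$,
we identify $L$ with $\R$ through its first coordinate vector $z$. For $p=q=1$
the data are two columns $x,y\in\R^N$, and
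\begin{equation}\label{Lam2}
\Lambda(\tau)=\frac{\|x-\tau y\|^2\,\|(x+\tau y)_\perp\|^2}{4\tau^2\det S}
=\frac{\|x-\tau y\|^2}{\dist^2\{x-\tau y,\;L+\spn(x+\tau y)\}}.
\end{equation}
For $m=1$, the numbers $r_1,r_2,r_{12}$ are the cosines of the angles among
$x,y,z$.

The hypothesis $\E x/\sigma_X=\E y/\sigma_Y$ holds if and only if, for some
$\tau>0$, the column $x-\tau y$ has mean zero and is independent of $x+\tau y$.
For a given $\tau$, the maximized likelihood is a constant times
$\{\|x-\tau y\|^2\|(x+\tau y)_\perp\|^2/(4\tau^2)\}^{-N/2}$. The unrestricted
maximum is the same constant times $(\det S)^{-N/2}$. Thus $\Lambda^{N/2}$ is
the likelihood ratio for this hypothesis in the canonical model. Likewise,
$\Lambda_g^{N/2}$ is the likelihood ratio for
$\E x/\sigma_X=\pm\E y/\sigma_Y$.

The statistics are scale invariant, so for $p=q=1$ we take
$\sigma_X=\sigma_Y=1$ and write $\varrho$ for the off-diagonal entry of
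$\Sigma$. Put
\[
u=(x-y)/2,\qquad v=(x+y)/2,\qquad M=L+\spn(v),\qquad \sigma^2=(1-\varrho)/2.
\]
Then $u$ and $v$ are independent, and $\dim M=m+1$ almost surely. Write
$u=\bar u+\sqrt Q\,e$, where $\bar u\in M$ and $e$ is a unit vector orthogonal
to $M$. Since $\E u\in L\subset M$, conditionally on $v$,
\begin{equation}\label{cond}
\bar u\sim\mathcal N(\E u,\sigma^2I_M)\quad\text{and}\quad
Q\sim\sigma^2\chi^2_{\nu-1}\quad\text{are independent}.
\end{equation}
For $w\in M$ and $H>0$ define
\[
f_\pm(w,H)=\frac{(v\pm w)_L}{\sqrt{\|(v\pm w)_\perp\|^2+H}}.
\]
Then $f_+(\bar u,Q)=x_L/\|x_\perp\|$ and $f_-(\bar u,Q)=y_L/\|y_\perp\|$. Also
\begin{equation}\label{odd}
f_+(-w,H)=f_-(w,H).
\end{equation}

\begin{lemma}\label{key}
Let $k\ge0$ and $H=(1+k^2)Q$, and let $w\in M$ satisfy
$\|w-\bar u\|\le k\sqrt Q$. If $f_+(w,H)=f_-(w,H)$, then $\Lambda\le1+k^2$. If
$f_+(w,H)=\pm f_-(w,H)$, then $\Lambda_g\le1+k^2$.
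\end{lemma}

\begin{proof}
Form an artificial sample by keeping $v$ and replacing $u$ by $w+\sqrt H\,e$.
Let $\theta_0$ and $\hat\theta$ be the unrestricted maximum likelihood estimates
from the artificial and the actual sample. The standardized means under
$\theta_0$ are $\sqrt N f_\pm(w,H)$. So $\theta_0$ lies in the relevant null
hypothesis.

The likelihood is the product of the marginal likelihood of $v$ and the
conditional likelihood of $u$ given $v$, and the two factors have separate
parameters. The second factor is that of a normal regression with mean space
$M$. Both samples have the same $v$, so $\theta_0$ and $\hat\theta$ give the
same first factor. At the observed $v$, their conditional laws for $u$ are
$\mathcal N(w,HI/N)$ and $\mathcal N(\bar u,QI/N)$. The log likelihood $\ell$ of
the actual sample therefore satisfies
\[
2\{\ell(\hat\theta)-\ell(\theta_0)\}
=N\log\frac HQ+N\,\frac{Q+\|\bar u-w\|^2}{H}-N\le N\log(1+k^2).
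\]
The left side is at least $N\log\Lambda$ in the first case and at least
$N\log\Lambda_g$ in the second.
\end{proof}

We use the Gaussian isoperimetric inequality \cite{Borell,ST} in the following
form. If $U$ is normal with covariance $\sigma^2I$ in a Euclidean space and $A$
is a closed set with $\PP(U\in A)\ge1/2$, then
\begin{equation}\label{iso}
\PP\{\dist(U,A)>r\}\le1-\Phi(r/\sigma),\qquad r\ge0.
\end{equation}

\begin{lemma}\label{cs}
For $m=1$, we have $|T_c|\le|T|$ almost surely.
\end{lemma}

\begin{proof}
Let $2\theta\in(0,\pi)$ be the angle between $x$ and $y$. For suitable
orthonormal $e_1,e_2$ and $\epsilon\in(-1,1)$, up to a common positive factor,
\[
x=(1+\epsilon)(e_1\cos\theta+e_2\sin\theta),\qquad
y=(1-\epsilon)(e_1\cos\theta-e_2\sin\theta).
\]
Hence $v=e_1\cos\theta+\epsilon e_2\sin\theta$ and
$u=\epsilon e_1\cos\theta+e_2\sin\theta$. Let $\varphi\in(-\pi/2,\pi/2)$ be the
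angle from $e_1$ to $v$, and let $\xi$ be the cotangent of the angle between $u$
and $v$. Then
\begin{equation}\label{xi}
\xi=\frac{\epsilon}{(1-\epsilon^2)\sin\theta\cos\theta},\qquad
\tan\varphi=\epsilon\tan\theta=\xi(1-\epsilon^2)\sin^2\theta .
\end{equation}
Put $z_1=z^Te_1$, $z_2=z^Te_2$ and $z_3=\dist\{z,\spn(x,y)\}$. We have
$r_1-r_2=2z_2\sin\theta$, $\bar r=z_1\cos\theta$, $r_{12}=\cos2\theta$ and
$|R|=z_3^2\sin^22\theta$. Therefore
\begin{equation}\label{geo}
\frac{T_c}{\sqrt{\nu-1}}=\frac{z_2}{\sqrt{z_3^2+z_1^2\sin^4\theta}}.
\end{equation}
Let $\tilde z_1=z_1\cos\varphi+z_2\sin\varphi$ and
$\tilde z_2=z_2\cos\varphi-z_1\sin\varphi$. These are the coordinates of $z$
along $v$ and along the part of $u$ orthogonal to $v$. That part has squared
length $\|u\|^2/(1+\xi^2)$, so
\[
Q=\frac{\|u\|^2}{1+\xi^2}\cdot\frac{z_3^2}{\tilde z_2^2+z_3^2}.
\]
By (\ref{Lam2}), $\Lambda(1)=\|u\|^2/Q$. By (\ref{xi}),
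$|\xi|\ge|\tan\varphi|/\sin^2\theta\ge|\tan\varphi|$. Thus
\[
\Lambda(1)-1=\xi^2+(1+\xi^2)\frac{\tilde z_2^2}{z_3^2}
\ge\frac{\tan^2\varphi}{\sin^4\theta}+\frac{(z_2-z_1\tan\varphi)^2}{z_3^2}
\ge\frac{z_2^2}{z_3^2+z_1^2\sin^4\theta},
\]
where the last step is the Cauchy--Schwarz inequality. Replacing $y$ by
$\tau y$ with $\tau>0$ leaves the right side unchanged and turns $\Lambda(1)$
into $\Lambda(\tau)$. Minimizing over $\tau$ proves the lemma.
\end{proof}

We record two further facts in this notation. First, (\ref{geo}) can be written
as
\begin{equation}\label{rot}
\frac{T_c}{\sqrt{\nu-1}}=
\frac{\tilde z_2+\tilde z_1\tan\varphi}
{\sqrt{z_3^2\sec^2\varphi+(\tilde z_1-\tilde z_2\tan\varphi)^2\sin^4\theta}}.
\end{equation}
Second, put
\begin{equation}\label{zeta}
\zeta_1=\frac{\tilde z_2}{z_3},\qquad \zeta_2=\xi\sqrt{1+\zeta_1^2},\qquad
\gamma=\frac{\|u\|^2}{\|u\|^2+\|v\|^2}
=\frac{\sin^2\theta+\epsilon^2\cos^2\theta}{1+\epsilon^2}.
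\end{equation}
Then $\zeta_2$ and $\zeta_1$ are the coordinates of $\bar u/\sqrt Q$ in the
basis of $M$ obtained by orthonormalizing $v,z$. If $d_X=d_Y$, the direction of
$u$ is uniform and independent of $(v,\|u\|)$. In that case $(\zeta_1,\zeta_2)$
is independent of $(v,\|u\|)$ and has the law of $(G_1,G_2)/\chi_{\nu-1}$, where
$G_1,G_2$ are standard normal and the three variables are independent.

\begin{proof}[Proof of Proposition~\ref{link}]
The function $t\mapsto\E|\sqrt2G+t|$ is even and strictly increasing on
$[0,\infty)$, which gives the monotonicity of $g$. For a vector $a\ne0$,
conditioning on the two labels in (\ref{cgc}) gives
\[
\rho_g(a^TX,Z)=g\bigl(|a^T\beta_X|/\sqrt{a^T\Sigma_Xa}\bigr)\le g(\Delta_X),
\]
and the upper bound is attained. Also $\|w\|=\sqrt{\pi/2}\,\E|U^Tw|$ for a
standard normal vector $U$. So the numerator and denominator in (\ref{cgc}) for
$AX$ are the same mixture of those for the projections $U^TAX$. Hence
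$\rho_g(AX,Z)\le g(\Delta_X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Put $k=t/\sqrt{\nu-1}$ and condition on $(v,Q)$. Define
\[
D(w,H)=f_+(w,H)-f_-(w,H),\qquad
A=\{w\in M:D(w,(1+k^2)Q)\le0\}.
\]
The function $D$ is continuous and increasing in $w_L$, and it is odd in $w$ by
(\ref{odd}). The mean of $\bar u$ is $\kappa(d_X-d_Y)z/2$, a nonpositive
multiple of $z$. It follows from (\ref{cond}) that
$\PP(\bar u\in A\mid v,Q)\ge1/2$.

We claim that $T>t$ implies $\dist(\bar u,A)>k\sqrt Q$. Suppose instead that
$T>t$ and that some $w_1\in A$ has $\|w_1-\bar u\|\le k\sqrt Q$. For
$0\le\lambda\le1$ put
\[
w_\lambda=\bar u+\lambda(w_1-\bar u),\qquad H_\lambda=(1+\lambda^2k^2)Q.
\]
Then $D(w_0,H_0)>0$ because $r_1>r_2$, while $D(w_1,H_1)\le0$. So
$D(w_\lambda,H_\lambda)=0$ for some $\lambda$. Lemma~\ref{key}, with $\lambda k$
in place of $k$, gives $\Lambda\le1+k^2$. This contradicts $T>t$.

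By the claim and (\ref{iso}),
\[
\PP(T>t)\le\E\{1-\Phi(k\sqrt Q/\sigma)\}
=\PP(G>k\chi_{\nu-1})=\PP(t_{\nu-1}>t).
\]
Lemma~\ref{cs} gives the inequality for $T_c$.

(b) The statistic $T_g$ is unchanged if either predictor changes sign. When the
CGCs are equal, Proposition~\ref{link} therefore lets us assume $d_X=d_Y$, so
that $\E u=0$. Repeat the proof of (a) with $D=|f_+|-|f_-|$, which is again
continuous and odd, and use the second part of Lemma~\ref{key}.

When $|d_X|<|d_Y|$, we may assume $d_Y>|d_X|$. The event $T_g>t$ implies that
$T>t$ for one of the pairs $(X,Y)$ and $(-X,Y)$, according to the sign of $r_1$.
Part (a) applies to both pairs.

(c) Fix $d_X=d_Y=d$ and let $\varrho\to1$. Then $\gamma\to0$ in probability, so
$\sin\theta\to0$ and $\tan\varphi\to0$ by (\ref{zeta}) and (\ref{xi}). The
variable $z_3$ stays bounded away from zero in probability. By (\ref{rot}),
$T_c-\sqrt{\nu-1}\,\zeta_1\to0$ in probability. Since
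$\sqrt{\nu-1}\,\zeta_1\sim t_{\nu-1}$, this proves (c) for $T_c$ and for $T$.

Next suppose that $x_L/\|x_\perp\|$ and $y_L/\|y_\perp\|$ both exceed $k$. For
$\tau<0$, (\ref{Lam2}) and the triangle inequality give
\[
\Lambda(\tau)\ge\frac{\|x-\tau y\|^2}{\|(x-\tau y)_\perp\|^2}>1+k^2.
\]
On this event $T>t$ implies $T_g>t$. Its probability tends to one as
$d\to\infty$, uniformly in $\varrho$, which proves (c) for $T_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{near}]
Only the first inequality remains, and we may assume $\nu\ge4$. Put
\[
\eta^2=\zeta_1^2+\zeta_2^2,\qquad
\lambda^2=1-\tilde z_1^2=\tilde z_2^2+z_3^2,\qquad
B^2=\lambda^2+\gamma^2\tilde z_1^2 .
\]
The following estimates hold with absolute constants when $\eta\le c_0$, where
$c_0$ is a small absolute constant. By (\ref{xi}),
$\epsilon^2\le\xi^2\sin^2\theta\le\eta^2\sin^2\theta$. Hence (\ref{xi}) and
(\ref{zeta}) give
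\begin{align*}
\sin^2\theta&=\gamma\{1+O(\eta^2)\},&
\tan\varphi&=\gamma\zeta_2\{1+O(\eta^2)\},\\
\tilde z_2&=\lambda\zeta_1\{1+O(\eta^2)\},&
z_3&=\lambda\{1+O(\eta^2)\}.
\end{align*}
The numerator in (\ref{rot}) is therefore
$\lambda\zeta_1+\gamma\tilde z_1\zeta_2+O(B\eta^3)$, and the denominator is
$B\{1+O(\eta^2)\}$. Thus
\[
T_c/\sqrt{\nu-1}=\zeta+O(\eta^3),\qquad
\zeta=(\lambda\zeta_1+\gamma\tilde z_1\zeta_2)/B.
\]
Complete $\zeta$ to a rotation $(\zeta,\zeta')$ of $(\zeta_1,\zeta_2)$. The
rotation depends only on $(v,\|u\|)$, so $(\zeta,\zeta')$ also has the law of
$(G_1,G_2)/\chi_{\nu-1}$.

Let $k=t_{\nu-1}(\alpha)/\sqrt{\nu-1}$, so that $\PP(\zeta>k)=\alpha$. On the
event that $\zeta>k$, $T_c\le t_{\nu-1}(\alpha)$ and $\eta\le c_0$, we have
\[
0<\zeta-k\le C\{(\zeta-k)^3+k^3+|\zeta'|^3\}
\]
for an absolute constant $C$. Decrease $c_0$ so that $Cc_0^2\le1/2$. Then
$0<\zeta-k\le2C(k^3+|\zeta'|^3)$. Given $G_2$ and $\chi_{\nu-1}$, the density of
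$\zeta$ is at most $\chi_{\nu-1}$. So the event has probability at most
\[
2C\bigl(k^3\,\E\chi_{\nu-1}+\E|G_2|^3\,\E\chi_{\nu-1}^{-2}\bigr)=O(1/\nu),
\]
with a constant depending only on $\alpha$. Finally,
$\PP(\eta>c_0)=(1+c_0^2)^{-(\nu-1)/2}=O(1/\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{will}]
The calculation leading to (\ref{geo}) also gives
\[
T_W=z_2\Bigl(\frac{z_3^2}{n-3}+\frac{z_1^2\sin^4\theta}{n-1}\Bigr)^{-1/2}.
\]
Let $\varrho\to-1$ with $d_X=d_Y=(1+\varrho)^{1/4}$. In probability,
$\|v\|/\|u\|\to0$ and $v/\|v\|\to z$. The triangle inequality gives
$|\epsilon|\le\|v\|/\|u\|$. So the first limit implies $\epsilon\to0$,
$\sin\theta\to1$ and $\tan\varphi-\xi\to0$. The second implies $z_3\to0$ and
$(z_1,z_2)-(\cos\varphi,\sin\varphi)\to0$. Hence $T_W-\sqrt{n-1}\,\xi\to0$ in
probability. The direction of $u$ is uniform in $\R^{n-1}$ and independent of
$v$, so $\sqrt{n-2}\,\xi\sim t_{n-2}$.
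\end{proof}

\begin{proof}[Proof of Theorem~\ref{Kclass}]
Under (\ref{HK}), $\E u=0$. Put $k^2=mt/(\nu-1)$ and $H=(1+k^2)Q$, and condition
on $(v,Q)$. Let $M_0\subset M$ be the plane spanned by $v_L$ and $v_\perp$,
which are nonzero almost surely. For $w\in M_0$ we can write
$f_+(w,H)-f_-(w,H)=D(w)v_L$, where $D$ is real, continuous and odd. Let
$\Gamma\subset M_0$ be the zero set of $D$, and let $\bar u_0$ be the projection
of $\bar u$ on $M_0$.

A disc that meets both $\{D\le0\}$ and $\{D\ge0\}$ meets $\Gamma$. Applying
(\ref{iso}) to these two sets shows that $\dist^2(\bar u_0,\Gamma)$ is
stochastically at most $\sigma^2\chi^2_1$. Independently,
$\|\bar u-\bar u_0\|^2\sim\sigma^2\chi^2_{m-1}$. So, given $(v,Q)$,
$\dist^2(\bar u,\Gamma)$ is stochastically at most $\sigma^2\chi^2_m$. By
Lemma~\ref{key},
\[
\PP(\Lambda>1+k^2)\le\PP\{\dist^2(\bar u,\Gamma)>k^2Q\}
\le\PP(\chi^2_m>k^2\chi^2_{\nu-1})=\PP(F_{m,\nu-1}>t).
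\]

For sharpness, let $\tau>0$ and $\lambda=(\tau-1)/(\tau+1)\in(-1,1)$. Since
$\det S=4\|v_\perp\|^2Q$, formula (\ref{Lam2}) gives
\[
\Lambda(\tau)=\frac{\|u-\lambda v\|^2\,\|(v-\lambda u)_\perp\|^2}
{(1-\lambda^2)^2\,\|v_\perp\|^2\,Q}
\ge\Bigl(1-\frac{\|u\|}{\|v_\perp\|}\Bigr)_+^2\,
\frac{\dist^2\{u,\spn(v)\}}{Q}.
\]
As $\varrho\to1$, the first factor on the right tends to one in probability. The
second has the law of $1+\chi^2_m/\chi^2_{\nu-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{groups}]
If $\beta_X=0$, let $a_X$ be any fixed nonzero vector, and similarly for $Y$.
The oracle scores $a_X^TX$ and $a_Y^TY$ satisfy C1 with standardized slopes
$\Delta_X$ and $\Delta_Y$. Put
\[
f_1^*=\frac{a_X^Tb_X}{\sqrt{a_X^TS_Xa_X}},\qquad
f_2^*=\frac{a_Y^Tb_Y}{\sqrt{a_Y^TS_Ya_Y}},
\]
and let $\psi^*$ be the angle between the residual vectors of these scores.
Their corrected Williams statistic is $T_c(f_1^*,f_2^*,\psi^*)$. Under
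$\mathcal H_0$ it exceeds $t_{n-3}(\alpha-\delta)$ with probability at most
$\alpha-\delta$, by Theorem~\ref{main}(a). It is therefore enough to prove that,
at every parameter value,
\begin{equation}\label{cover}
\PP\{(f_1^*,f_2^*,\psi^*)\in\mathcal C\}\ge1-\delta.
\end{equation}

Change basis in $\R^p$ so that the first canonical column of $X$ is the oracle
score and the other $p-1$ columns are independent standard normal vectors,
independent of the first. This is possible because $a^T\Sigma_Xa_X=0$ implies
$a^T\beta_X=0$. The squared distance from $z$ to the span of the first column is
$1/(1+f_1^{*2})$, and to the span of all $p$ columns it is $1/(1+\hat f_X^2)$.
In the $\nu$-dimensional orthogonal complement of the first column, the
projections of the others span a uniformly distributed subspace of dimension
$p-1$. This gives Fisher's distributional result
\[
\frac{\hat f_X^2-f_1^{*2}}{1+f_1^{*2}}\sim\frac{\chi^2_{p-1}}{\chi^2_{\nu-p+1}}.
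\]
Also, $\sqrt\nu f_1^*$ is noncentral $t_\nu$ with noncentrality
$\kappa\Delta_X\ge0$. The same statements hold for $Y$. So the two interval
conditions and the two lower bounds in Step 2 each fail with probability at most
$\delta/4$.

The residual vectors of the oracle and fitted scores of $X$ make an angle with
cosine $f_1^*/\hat f_X$, and similarly for $Y$. The condition on $\psi^*$ thus
always holds, by the triangle inequality for angles. This proves (\ref{cover}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eff}]
Scale the oracle scores to have conditional variance one. Let $(b_1,b_2)$ be
their first canonical row, and $S_{11},S_{22}$ their residual sums of squares.
Put
\[
\Xi=(b_1-\kappa\Delta_X)-(b_2-\kappa\Delta_Y)-\frac{d_0(S_{11}-S_{22})}{2\sqrt\nu}.
\]
By the central limit theorem, $\Xi$ converges in distribution to
$\mathcal N(0,\omega^2)$. A Taylor expansion of $f_j^*=b_j/\sqrt{S_{jj}}$ gives
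$\sqrt\nu(f_1^*-f_2^*)=h+\Xi+o_P(1)$. Moreover, $f_j^*\to d_0$ and
$\cos\psi^*\to\varrho$ in probability.

(a) We have $\delta\to0$ and $(p+q)/(\nu\delta)\to0$. The variable
$\chi^2_{p-1}/\chi^2_{\nu-p+1}$ has mean $O(p/\nu)$ and variance $O(p/\nu^2)$.
By Chebyshev's inequality, $I_p$ and $I_q$ have length $o(\nu^{-1/2})$ and
endpoints tending to zero. The same inequality gives
$t_\nu(\delta/4)/\sqrt\nu\to0$.

On the event in (\ref{cover}), it follows that
$(1+f_j^2)/(1+f_j^{*2})=1+o(\nu^{-1/2})$ uniformly on $\mathcal C$, and that
$\hat f_X$ and $\hat f_Y$ tend to $d_0$ in probability. With probability tending
to one, the lower bound in Step 2 excludes negative $f_j$. Hence, uniformly on
$\mathcal C$,
\[
f_j=f_j^*+o_P(\nu^{-1/2}),\qquad \psi=\psi^*+o_P(1).
\]

Write $T_c(f_1,f_2,\psi)=\sqrt{\nu-1}\,(f_1-f_2)J(f_1,f_2,\psi)$, where $J$ is
continuous and does not depend on $n$. At $f_1=f_2=d_0$ and $\cos\psi=\varrho$,
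substitution in (\ref{Tc}) gives
\[
J^2=\frac{1+2d_0^2+\varrho}
{(1-\varrho)\{2(1+\varrho)(1+d_0^2)^2+d_0^2(1-\varrho)^2\}}=\frac1{\omega^2},
\]
because the expression in braces equals
$(1+2d_0^2+\varrho)\{2+d_0^2(1+\varrho)\}$. So both $\inf_{\mathcal C}T_c$ and
the oracle statistic equal $(h+\Xi)/\omega+o_P(1)$. The critical values tend to
$z_\alpha$, which proves (a).

(b) Decompose each row into the two oracle scores and the residual from its
regression on them. These two parts are independent. Fix $\lambda>h/\omega^2$.
Define a law $\tilde\PP$ in the model by keeping the law of the second part and
changing that of the scores as follows. Subtract $\lambda(1-\varrho)(1,-1)$ from
the mean of $(b_1,b_2)$, and subtract
$\lambda d_0\nu^{-1/2}\mathrm{diag}(1,-1)$ from their inverse covariance matrix.
Expanding the normal densities gives, under $\PP$,
\begin{equation}\label{lan}
\log(d\tilde\PP/d\PP)=-\lambda\Xi-\lambda^2\omega^2/2+o_P(1).
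\end{equation}
The variances of the scores become
$1\pm\lambda d_0(1-\varrho^2)\nu^{-1/2}+o(\nu^{-1/2})$. So the difference of the
standardized means of $b_1$ and $b_2$ becomes $h-\lambda\omega^2+o(1)$, which is
eventually negative.

We must check that $\tilde\PP$ satisfies $\mathcal H_0$, since the best
directions may have moved. Use coordinates in which $\Sigma_X=I$. The
perturbation changes $\kappa\beta_X$ by $O(1)$ in norm and $\Sigma_X$ by
$O(\nu^{-1/2})$ in operator norm, while $\|\kappa\beta_X\|\sim d_0\sqrt\nu$.
Hence the angle $\vartheta$ between $\tilde\Sigma_X^{1/2}a_X$ and
$\tilde\Sigma_X^{-1/2}\tilde\beta_X$ is $O(\nu^{-1/2})$. The new standardized
mean of $b_1$ is
\[
\kappa\tilde\Delta_X\cos\vartheta=\kappa\tilde\Delta_X+O(\nu^{-1/2}),
\]
and that of $b_2$ is at most $\kappa\tilde\Delta_Y$. Thus
$\tilde\Delta_X<\tilde\Delta_Y$ for large $n$. By (\ref{lan}) and the
Neyman--Pearson lemma, the limiting power is at most
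$\Phi(\lambda\omega-z_\alpha)$. Let $\lambda\downarrow h/\omega^2$.

(c) Suppose the claim fails. By (b), along a subsequence the infimum of the
power of some level $\alpha$ tests $\phi_n$ tends to $\pi^*$. Write $\PP_a$ and
$\Xi_a$ to show the dependence on $a$. The constructions in (b) for different
$a$ differ only by a rotation of $\R^p$. We can therefore let
$\lambda\downarrow h/\omega^2$ so slowly that $\tilde\PP_a$ satisfies
$\mathcal H_0$ and (\ref{lan}) holds, uniformly in $a$.

Put $\mathcal L_a=d\tilde\PP_a/d\PP_a$ and $\phi_a^*=1\{\mathcal L_a<c_1\}$,
with $c_1$ chosen to give limiting size $\alpha$ under $\tilde\PP_a$. The
limiting power of $\phi_a^*$ is $\pi^*$. Uniformly in $a$,
\[
\E_a\{|\phi_a^*-\phi_n|\,|c_1-\mathcal L_a|\}
=c_1\E_a(\phi_a^*-\phi_n)-\tilde\E_a(\phi_a^*-\phi_n)\le o(1).
\]
The limit law of $\mathcal L_a$ is continuous, so
\begin{equation}\label{same}
\sup_a\ \E_a\bigl|\phi_n-1\{\Xi_a>\omega z_\alpha-h\}\bigr|\to0.
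\end{equation}

Now draw $a$ uniformly from the unit sphere, holding the expectation of the
grand mean at zero. Given the data, draw a conditionally independent copy $a'$
from the posterior law of $a$. That law depends on the data only through
$b_X\sim\mathcal N(\kappa\Delta_Xa,I_p)$. Each of $a$ and $a'$ has the same
joint law with the data. By (\ref{same}), the events
$\{\Xi_a>\omega z_\alpha-h\}$ and $\{\Xi_{a'}>\omega z_\alpha-h\}$ then agree
with probability tending to one.

On the other hand, $a^Tb_X/\|b_X\|$ and $a'^Tb_X/\|b_X\|$ both tend to
$d_0/\sqrt{d_0^2+c}$ in probability. Given $b_X$, the components of $a$ and $a'$
orthogonal to $b_X$ have independent uniform directions. Hence
$a^Ta'\to d_0^2/(d_0^2+c)<1$ in probability. The matrix $S_X$ is independent of
$a$, $a'$, $b_X$ and the $Y$ data. Conditionally on these,
\[
\nu^{-1/2}\bigl(a^TS_Xa-\nu,\ a'^TS_Xa'-\nu\bigr)
\]
converges to a nonsingular bivariate normal law. The remaining terms of $\Xi_a$
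and $\Xi_{a'}$ are fixed by the conditioning and are $O_P(1)$. So the two events
disagree with probability bounded away from zero, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BSav} Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain
statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27,
1115--1122.
\bibitem{BB} Berger, R.L. and Boos, D.D. (1994). P values maximized over a
confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89,
1012--1016.
\bibitem{Borell} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss
space. \emph{Invent. Math.} 30, 207--216.
\bibitem{CRS} Canay, I.A., Romano, J.P. and Shaikh, A.M. (2017). Randomization
tests under an approximate symmetry assumption. \emph{Econometrica} 85,
1013--1030.
\bibitem{Dang} Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2021). A new Gini
correlation between quantitative and qualitative variables. \emph{Scand. J.
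Stat.} 48, 1314--1343.
\bibitem{Fisher} Fisher, R.A. (1940). The precision of discriminant functions.
\emph{Ann. Eugenics} 10, 422--429.
\bibitem{GP} Garc\'ia-P\'erez, M.A. (2024). Are alternative variables in a set
differently associated with a target variable? Statistical tests and practical
advice for dealing with dependent correlations. \emph{Br. J. Math. Stat.
Psychol.}, doi:10.1111/bmsp.12354.
\bibitem{HS} Hewage, S. and Sang, Y. (2026). Comparing two categorical Gini
correlations with applications to classification problems. arXiv:2605.17763.
\bibitem{Hotelling} Hotelling, H. (1940). The selection of variates for use in
prediction with some comments on the general problem of nuisance parameters.
\emph{Ann. Math. Statist.} 11, 271--283.
\bibitem{JK} Jobson, J.D. and Korkie, B.M. (1981). Performance hypothesis testing
with the Sharpe and Treynor measures. \emph{J. Finance} 36, 889--908.
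\bibitem{MRR} Meng, X.-L., Rosenthal, R. and Rubin, D.B. (1992). Comparing
correlated correlation coefficients. \emph{Psychol. Bull.} 111, 172--175.
\bibitem{MB} Mickey, M.R. and Brown, M.B. (1966). Bounds on the distribution
functions of the Behrens--Fisher statistic. \emph{Ann. Math. Statist.} 37,
639--642.
\bibitem{Morgan} Morgan, W.A. (1939). A test for the significance of the
difference between the two variances in a sample from a normal bivariate
population. \emph{Biometrika} 31, 13--19.
\bibitem{MR} Mrkvi\v{c}ka, T. and Radimsk\'y, J. (2026). Exact comparison of
explanatory strength of two dependent predictors. arXiv:2606.26949.
\bibitem{ND} Neill, J.J. and Dunn, O.J. (1975). Equality of dependent correlation
coefficients. \emph{Biometrics} 31, 531--543.
\bibitem{OF} Olkin, I. and Finn, J.D. (1995). Correlations redux.
\emph{Psychol. Bull.} 118, 155--164.
\bibitem{Pitman} Pitman, E.J.G. (1939). A note on normal correlation.
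\emph{Biometrika} 31, 9--12.
\bibitem{Steiger} Steiger, J.H. (1980). Tests for comparing elements of a
correlation matrix. \emph{Psychol. Bull.} 87, 245--251.
\bibitem{ST} Sudakov, V.N. and Tsirel'son, B.S. (1978). Extremal properties of
half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.
\bibitem{Williams} Williams, E.J. (1959). The comparison of regression variables.
\emph{J. Roy. Statist. Soc. Ser. B} 21, 396--399.
\bibitem{Wolfe} Wolfe, D.A. (1976). On testing equality of related correlation
coefficients. \emph{Biometrika} 63, 214--215.
\end{thebibliography}

\end{document}
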